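# Optimal Regret in Repeated Multi-Objective Stackelberg Games with Capped Payoff Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated multi-objective Stackelberg game, the leader may offer part of its own payoff vector to a follower whose linear preferences over $D$ objectives are unknown. We determine the optimal regret of this problem over $T$ rounds. If the follower's weights are bounded away from zero, the minimax regret is $\Theta(\log\log T)$ for up to four objectives and $\Theta(T^{(D-4)/(D-2)})$ for five or more. If the weight vector is uniform on the simplex, the optimal Bayesian regret is $\Theta(T^{(D-3)/(D+1)})$ for $D\ge4$. We also find the rate of the longEU policy of Srisawad, Branke and Tran-Thanh. When best responses are known, its Bayesian regret in the worst game is $\Theta(T^{(D-2)/(D+2)})$ for every $D\ge3$, with or without the cap on payments. No policy confined to mutually beneficial deals has a better rate.

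## 1 Introduction

In a Stackelberg game the leader moves first and the follower responds. When payoffs have several objectives, the players may weigh them differently, so the leader can gain by handing over something that the follower values more. Srisawad, Branke and Tran-Thanh [1] call this *payoff manipulation*. In their repeated game, the leader must learn the follower's weights from the responses to its offers.

They consider uncapped payments and payments capped by the leader's own payoff. Their convergence theorems cover only the uncapped case and give no rate. For their best-performing policy, longEU with a probabilistic feasible region (PFR), they cover only two objectives. Their experiments suggest that regret grows sublinearly. This leaves open how well a leader can learn when it pays from its own payoff, and how close longEU comes.

The cap creates a specific difficulty. Without it, the leader can raise any offer until about half of the plausible followers would accept, and then bisect. With it, even the leader's entire payoff may persuade only a small fraction of them, so a refusal reveals little.

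We answer both questions with matching upper and lower bounds, for games with any number of actions.

| Setting | Regret in the worst game | Objectives |
|---|---|---|
| Best policy, weights bounded away from 0 | $\Theta(\log\log T)$ | $2\le D\le4$ |
| Best policy, weights bounded away from 0 | $\Theta(T^{(D-4)/(D-2)})$ | $D\ge5$ |
| Best policy, uniformly random weights | $\Theta(T^{(D-3)/(D+1)})$ | $D\ge4$ |
| longEU, uniformly random weights, known best responses | $\Theta(T^{(D-2)/(D+2)})$ | $D\ge3$ |

A fifth objective therefore raises the minimax regret from $\log\log T$ to $T^{1/3}$. Uniformly random weights can be close to zero, which is why the third row is already polynomial at $D=4$. For $D\ge4$ we also find the exact dependence of the minimax regret on the smallest weight. The last two rows show that longEU behaves like an optimal policy that faces one extra objective.

## 2 Problem Formulation: Multi-objective Stackelberg Game with Capped Manipulation

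We use the model of [1] with bounded payoffs. There are $D\ge2$ objectives, finite action sets, and known payoff vectors $X^L(l,f),X^F(l,f)\in[0,1]^D$. Utilities are linear, with weights $w^L,w^F$ in the probability simplex $\mathcal W$. The leader knows $w^L$, whose entries are positive, but does not know $w^F$.

In each round the leader makes an *offer* $m=(l,f,c)$. It plays $l$ and promises to pay $c$ if the follower plays $f$. The payment obeys one of two constraints.

- **(C1), uncapped:** $c\ge0$.
- **(C2), capped:** $0\le c\le X^L(l,f)$ in every objective.

The *value* of $m$ is $u(m)=w^L\cdot(X^L(l,f)-c)$. Its *margin* at a weight $w$ is

$$\phi_m(w)=\min_{f'}\ell_{m,f'}(w),\qquad \ell_{m,f'}(w)=w\cdot\big(X^F(l,f)+c-X^F(l,f')\big).$$

If $\phi_m(w^F)\ge0$, the follower accepts and the leader earns $u(m)$. Otherwise the follower plays its best response $BR(l)$, with ties broken in a fixed order, and the leader earns $w^L\cdot X^L(l,BR(l))$. The leader observes the follower's action.

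Margins are concave in $w$. Under (C2), margins, the forms $\ell_{m,f'}$ and the differences $\ell_{m,f'}-\ell_{m,f''}$ are all $\Lambda$-Lipschitz, where $\Lambda=2\sqrt D$.

We work in the affine hull of $\mathcal W$, which has dimension $k=D-1$, and write $B$ for its unit ball. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $D$. For a compact convex set $P$, let $E(P)$ be its largest inscribed ellipsoid, taken in the affine hull of $P$ and translated to the origin. John's theorem gives $x+E(P)\subseteq P\subseteq x+kE(P)$ for some $x$.

## 3 Solution Concept

Let $\mathrm{OPT}(w)=\max\{u(m):\phi_m(w)\ge0\}$ and $\mathrm{OPT}=\mathrm{OPT}(w^F)$. The cumulative regret $\mathrm{CR}(T)$ is $T\cdot\mathrm{OPT}$ minus the leader's total earnings. Every round has nonnegative regret. Under (C2), every round has regret at most $\mathrm{OPT}$.

Let $\mathcal W_\kappa=\{w\in\mathcal W:\min_d w_d\ge\kappa\}$. Under (C2), and for $T\ge16$, define

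$$\mathcal R_\kappa(T)=\sup_{\text{games}}\ \inf_{\text{policies}}\ \sup_{w^F\in\mathcal W_\kappa}\mathbb E\,\mathrm{CR}(T),\qquad \mathcal B(T)=\sup_{\text{games}}\ \inf_{\text{policies}}\ \mathbb E_{w^F\sim \mathrm{Unif}(\mathcal W)}\mathrm{CR}(T).$$

Policies may be randomised and may depend on $T$.

**Definition 1.** A policy is *mutually beneficial* if, with probability one, every accepted offer has value at least $\max_l w^L\cdot X^L(l,BR(l))$.

This threshold is what the leader can earn without manipulation.

Under (C2), the leader can raise an offer $m=(l,f,c)$ to

$$m^\lambda=\big(l,f,c+\lambda(X^L(l,f)-c)\big),\qquad 0\le\lambda\le1.$$

We call $m^1$ the *all-in offer* of the pair $a=(l,f)$, and write $\phi_a$ and $\ell_{a,f'}$ for its margin and forms.

**Lemma 1.** *Under (C2), if $w\in\mathcal W$ accepts $m$, then $u(m^\lambda)=(1-\lambda)u(m)$ and $\phi_{m^\lambda}(w)\ge\lambda\,u(m)\min_d w_d$.*

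*Proof.* Put $y=X^L(l,f)-c\ge0$. Raising the offer replaces $y$ by $(1-\lambda)y$ and adds $\lambda\,w\cdot y$ to the margin. Moreover $w\cdot y\ge\|y\|_1\min_d w_d\ge u(m)\min_d w_d$. ∎

The next two lemmas let a few offers stand in for arbitrarily many. Their proofs are in Appendix A.

**Lemma 2.** *Let $k\ge2$. Let $P\subset\mathbb R^k$ be compact, convex and contained in an ellipsoid with semi-axes $A_1\ge\dots\ge A_k\ge r>0$. Let $\mathcal H$ be any family of closed convex sets, and put $K=P\cap\bigcap\mathcal H$. Then some $\mathcal H'\subseteq\mathcal H$ satisfies*

$$P\cap\bigcap\mathcal H'\subseteq K+rB,\qquad |\mathcal H'|\lesssim r^{-(k-1)/2}(A_1A_2)^{1/4}(A_3\cdots A_k)^{1/2}.$$

**Lemma 3.** *For compact convex sets $P,M\subset\mathbb R^k$ and $0\le\theta\le1$,*

$$\mathrm{vol}\big((P\cap(M+\theta E(P)))\setminus M\big)\lesssim\theta\,\mathrm{vol}(P).$$

## 4 Related Work

Our results draw on three lines of work.

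**Learning incentives and prices.** Principal-agent bandits [4, 5] use scalar incentives that can be made large enough to induce any action. Kleinberg and Leighton [2] proved that posted pricing against a fixed valuation has regret $\Theta(\log\log T)$. Liu, Paes Leme and Schneider [3] obtained $O(d\log\log T+d\log d)$ for contextual pricing in dimension $d$ by tracking the volumes of inflated feasible regions. Section 5.3 adapts their idea. These pricing methods need an offer that most plausible agents accept, and the cap can rule out every such offer.

**Hard search problems and convex approximation.** Hiding the answer in one of many disjoint caps of a convex body is a known source of lower bounds in active learning [13] and ReLU bandits [6]. Zhao et al. [7] use it in noisy cooperative Stackelberg games, where they prove a lower bound of order $T^{(d-4)/(d-2)}$ and an upper bound of order $T^{(d+1)/(d+2)}$. Our hard games use the same principle. Lemma 2 builds on Dudley's approximation of a convex body from a net of boundary points and normals [8]. Arya and Mount [9] give a version sensitive to volume. We need a stronger dependence on the thinnest direction, so we include a proof. The estimate (7) in the appendix is closely related to Bárány and Larman's bound on the union of small caps [10].

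**Expected improvement.** As [1] observes, the infinite-horizon form of longEU resembles expected improvement [11]. Bull's convergence rates for that method [12] concern observed function values and do not apply to accept/refuse feedback. We know of no earlier finite-time regret bound for longEU or for capped manipulation.

## 5 Manipulation Policy

The leader maintains a feasible region $V$, which is a closed polytope. After $m$ is accepted, it adds the constraint $\phi_m\ge0$. After $m$ is refused with response $f'$, it adds

$$\ell_{m,f'}\le0\qquad\text{and}\qquad \ell_{m,f'}\le\ell_{m,f''}\ \text{ for all }f''.$$

If $w^F$ is uniform on the initial region and the policy is deterministic, the posterior is uniform on $V$. Indeed, the set of weights that produce a given history differs from $V$ only within finitely many hyperplanes.

Sections 5.1–5.3 describe our policy for (C2) and $D\ge4$. It starts from $V=\mathcal W_\kappa$ and does not need to know any best response.

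### 5.1 Labels and Candidates

By Lemma 1, the room to raise an offer depends on its value and on the follower's smallest weight. We record both quantities in a *label* $\sigma=(\varepsilon,s,d)$. Here $\varepsilon\in[1/(2T),1]$ and $s\in[\kappa/2,1]$ are powers of two, and $d$ is an objective. Put $\delta=\varepsilon s$. Each label has a list of *banned* pairs, which is initially empty.

**Definition 2.** A *candidate* is a triple $(m,w,\sigma)$ such that the pair of $m$ is not banned for $\sigma$ and

$$w\in V,\qquad \phi_m(w)\ge0,\qquad \varepsilon\le u(m)\le2\varepsilon,\qquad \min_j w_j\ge s,\qquad w_d\le2s.$$

If $a$ is the pair of a candidate, Lemma 1 gives

$$\phi_a(w)\ge\delta.\tag{1}$$

### 5.2 Screening

Screening handles the pairs whose all-in offer would be refused by a central weight. It tests a small subset of them. Either all of these pairs can then be banned, or the relevant part of $V$ shrinks substantially.

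For a label $\sigma$, let

$$V_\sigma=V\cap\{w_d\le2s\},\qquad r=\frac{\delta}{10D\Lambda},\qquad P_\sigma=V_\sigma+rB.$$

A screening of $\sigma$ with tolerance $\theta\in[0,1]$ has four steps.

1. Let $o$ be the centroid of $P_\sigma$, and let $\mathcal N$ be the set of pairs $a$ with $\phi_a(o)<0$. For $a\in\mathcal N$, let $\ell_a$ be a form $\ell_{a,f'}$ that attains $\phi_a(o)$.
2. For $S\subseteq\mathcal N$, put $K(S)=\{w\in V_\sigma:\ell_a(w)\le\delta/4\text{ for all }a\in S\}$. Choose a smallest $S$ with
$$K(S)\subseteq K(\mathcal N)+rB+\theta E(V_\sigma).$$
3. Make the all-in offer of each $a\in S$, unless it has been made before, and update $V$.
4. The screening *succeeds* if the updated $V_\sigma$ lies in the set $K(S)$ from step 2. In that case, ban every pair of $\mathcal N$ for $\sigma$.

### 5.3 Choosing the Payment

Let $\tau_i=2^{1-2^i}$, so that $\tau_0=1$. Let $I$ be the first index with $\tau_I\le1/T$. For a candidate $(m,w,\sigma)$ and $1\le i\le I$, put

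$$q_i=\tfrac12\sqrt{\tau_{i-1}},\qquad r_i=\frac{\kappa\varepsilon\tau_iq_i}{4k\Lambda}.$$

Let $F_i(\lambda)$ be the fraction of the volume of $V+r_iB$ on which $\phi_{m^\lambda}<0$. The leader chooses the largest $\lambda$ such that

$$\lambda=\tau_I,\qquad\text{or}\qquad \lambda\in[\tau_i,\tau_{i-1}]\ \text{ and }\ F_i(\lambda)\ge q_i\ \text{ for some }i.\tag{2}$$

**Algorithm 1: Screen and price.** Set $V=\mathcal W_\kappa$ and mark every label *open*. Repeat the following until $T$ rounds have been played.

1. Choose a candidate $(m,w,\sigma)$ with the largest $u(m)$. If there is none, play arbitrarily for the remaining rounds.
2. If $\sigma$ is open, screen it, and mark it *ready* if the screening succeeds. Return to step 1.
3. If $\sigma$ is ready, offer $m^\lambda$ with $\lambda$ from (2), and update $V$. If $\lambda=1$ and the offer is refused, mark $\sigma$ open.

### 5.4 Analysis of the Optimal Regret

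**Theorem 4.** *Let $0<\kappa\le1/(4D)$. For $D\ge4$,*

$$\mathcal R_\kappa(T)\asymp\min\Big\{T,\ \log\log T+T^{\frac{D-4}{D-2}}\,\kappa^{-\frac{D-3}{D-2}}\Big\},$$

*and Algorithm 1 with zero tolerance attains this rate. For $D\in\{2,3\}$,*

$$\log\log T\lesssim\mathcal R_\kappa(T)\lesssim\log\log T+\kappa^{-1/2}.$$

In particular, for $D\ge4$ no policy has sublinear worst-case regret over the whole simplex. Averaging over the weight restores a sublinear rate.

**Theorem 5.** *For $D\ge4$, $\mathcal B(T)\asymp T^{(D-3)/(D+1)}$. Algorithm 1 attains this rate with $\kappa=1/T$ and the tolerances given in Appendix A.5.*

### 5.5 Analysis of the longEU Policy

As in the convergence theorems of [1], suppose that all best responses are known and recorded in the initial region $V\subseteq\mathcal W$. Let $w^F$ be uniform on $\mathcal W$, and allow either (C1) or (C2).

Let $b_t$ be the best value secured before round $t$, starting from $b_1=\max_l w^L\cdot X^L(l,BR(l))$. For an offer $m=(l,f,c)$, define three quantities:

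- $p(m)$, its posterior probability of acceptance;
- $g(m)=u(m)-b_t$, the gain if it is accepted;
- $h(m)=b_t-w^L\cdot X^L(l,BR(l))\in[0,1]$, the loss if it is refused.

After subtracting the score of the current best offer, longEU with PFR maximises

$$(T-t+1)\,p(m)g(m)-(1-p(m))\,h(m).\tag{3}$$

Its infinite-horizon form, longEU$^+$, maximises $p(m)g(m)$. Ties are broken by any fixed rule. Maximisers exist because $p$ is upper semicontinuous and the offers with $g\ge0$ form a compact set.

The current best offer scores zero, so a chosen offer with $p>0$ has $g\ge0$. Both policies are therefore mutually beneficial.

Put

$$\Phi_t=\mathbb E[\mathrm{OPT}-b_t],\qquad \eta_t=\max_m p(m)g(m).$$

The next lemma says that a large remaining gap forces some single offer to have a substantial expected gain.

**Lemma 6.** *For $D\ge3$, $\ \Phi_t\lesssim(\mathbb E\,\eta_t)^{4/(D+2)}$.*

**Theorem 7.** *Let $D\ge3$. Under either constraint, the following hold.*

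1. *In every game, longEU with PFR has $\mathbb E\,\mathrm{CR}(T)\lesssim T^{(D-2)/(D+2)}$.*
2. *In every game, longEU$^+$ has $\Phi_t\lesssim t^{-4/(D-2)}$. In particular, $b_t\to\mathrm{OPT}$ almost surely.*
3. *For every $T$, there is a game in which every mutually beneficial policy has $\mathbb E\,\mathrm{CR}(T)\gtrsim T^{(D-2)/(D+2)}$.*

Theorems 5 and 7 together show that, for $D\ge4$, an optimal capped leader must sometimes close a deal that is worse for it than not manipulating.

The upper bounds are proved in Appendix A and the lower bounds in the next section.

## 6 Hard Games

All our lower bounds use one family of games, and they hold even if best responses are revealed in advance.

Let $\mathbf e$ be the unit vector of objective $D$, and let $w^L=(1/D,\dots,1/D)$. Fix $\beta\in[0,1]$, $\gamma\in\{\frac12,1\}$, and linear forms $\ell_i(w)=z_i\cdot w$ with $z_i\in[-\frac12,\frac12]^D$ for $1\le i\le N$. An affine function on $\mathcal W$ becomes a linear form when its constant term is multiplied by $\sum_d w_d$.

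The leader's actions are $0,\dots,N$, and the follower's actions are $0$ and $1$. In row $0$, both columns give $\beta\mathbf e$ to the leader and zero to the follower. In row $i\ge1$,

$$X^L(i,0)=0,\qquad X^L(i,1)=\gamma\mathbf e,\qquad X^F(i,1)-X^F(i,0)=z_i-\tfrac12\mathbf e,$$

where the follower's two payoffs are the positive and negative parts of this difference.

All weights used below satisfy $\ell_i(w)<w_D/2$, so $BR(i)=0$. An offer of $(\frac12-x)\mathbf e$ for column 1 is accepted exactly when

$$x\le\ell_i(w)/w_D.\tag{4}$$

A *trial* of row $i\ge1$ is any offer for column 1 in that row. If $\gamma=\frac12$ and (C2) holds, every trial of row $i$ is refused whenever $\ell_i(w)<0$.

For a fixed random seed of the policy, the *null run* is the run in which all trials are refused and all other offers are accepted. It earns at most $\beta/D$ per round.

### 6.1 Posted-Price Game

Take $N=1$, $\beta=0$, $\gamma=\frac12$ and $\ell_1=(w_1-w_D)/2$. Let $w^F$ be proportional to $(1+v,1,\dots,1)$ with $v\in[0,1)$, so that $w^F\in\mathcal W_\kappa$.

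By (4), the leader can keep $x$ exactly when $2x\le v$. This is posted pricing with valuation $v$, scaled by $1/(2D)$. For uniform $v$, every randomised pricing strategy has expected regret $\Omega(\log\log T)$ [2]. Hence $\mathcal R_\kappa(T)\gtrsim\log\log T$ for all $D\ge2$.

### 6.2 One Good Action Among Many

Let $D\ge4$, $\beta=0$, $\gamma=\frac12$, $a_0=1/(4D)$ and $0<\varepsilon\le1$. Take a grid of points $(\xi^i,\zeta_i)$ in $[a_0,2a_0]^{D-3}\times[\kappa,2\kappa]$. Its spacing is $\sqrt{\varepsilon\kappa}$ in each coordinate of $\xi$ and $\kappa\sqrt\varepsilon$ in $\zeta$. The number of points is

$$N\gtrsim\varepsilon^{-(D-2)/2}\kappa^{-(D-3)/2}.$$

Define the weight $w^i$ by

$$(w^i_1,\dots,w^i_{D-3})=\xi^i,\qquad w^i_{D-2}=|\xi^i|^2+\zeta_i^2/\kappa,\qquad w^i_D=\zeta_i.$$

These entries are at least $\kappa$ and sum to at most $(2D+1)a_0\le3/4$. Giving the remaining mass to objective $D-1$ puts $w^i$ in $\mathcal W_\kappa$.

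Writing $\xi=(w_1,\dots,w_{D-3})$, set

$$16\,\ell_i(w)=\frac{\varepsilon\kappa}{2}-w_{D-2}+2\xi^i\cdot\xi-|\xi^i|^2+\frac{2\zeta_iw_D-\zeta_i^2}{\kappa}.$$

Then $\|z_i\|_\infty\le5/16$, and

$$16\,\ell_i(w^j)=\frac{\varepsilon\kappa}{2}-|\xi^i-\xi^j|^2-\frac{(\zeta_i-\zeta_j)^2}{\kappa}.$$

This is negative for $i\ne j$. For $i=j$, (4) gives $\mathrm{OPT}(w^j)\ge\varepsilon/(64D)$.

Let $\varepsilon$ be a sufficiently small constant times $\min\{1,T^{-2/(D-2)}\kappa^{-(D-3)/(D-2)}\}$, so that $N\ge2T$. Draw $j$ uniformly and set $w^F=w^j$. With probability at least $\frac12$, the null run never tries row $j$. In that case the actual run is the null run and earns nothing. Thus $\mathcal R_\kappa(T)\gtrsim\varepsilon T$. Together with Section 6.1, this proves the lower bounds in Theorem 4. ∎

### 6.3 Search or Settle

For Theorem 5, take $\nu=D-3$, $\beta=\frac1{16}$ and $\gamma=\frac12$. For Theorem 7(3), take $\nu=D-2$, $\beta=\frac12$ and $\gamma=1$.

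Write $\xi=(w_1,\dots,w_\nu)$ and $y=w_{\nu+1}-|\xi|^2$. Let $\delta$ be a sufficiently small constant times $T^{-2/(\nu+4)}$. Take a grid of $N\asymp\delta^{-\nu/2}$ points $\xi^i\in[a_0/4,3a_0/4]^\nu$ with spacing $2\sqrt\delta$, and set

$$8\,\ell_i(w)=\delta-y-|\xi-\xi^i|^2.$$

The quadratic terms cancel, so $\ell_i$ is affine, and $\|z_i\|_\infty\le\frac14$. Define the disjoint events

$$\Omega_0=\{\xi\in[0,a_0]^\nu,\ \delta<y\le a_0\},\qquad \Omega_i=\{|\xi-\xi^i|^2\le\delta/4,\ 0\le y\le\delta/4\}.$$

The event $\Omega_0$ has probability $\gtrsim1$, and all the forms are negative on it. On $\Omega_i$, we have $\ell_i\in[\delta/16,\delta/8]$ and all other forms are negative.

**Case of Theorem 5.** For $i\ge1$, add the condition $w_D\in[3\delta/8,\delta/2]$ to $\Omega_i$. Then $\Omega_i$ has probability $\asymp\delta^{\nu/2+2}$. On it, $\ell_i/w_D\in[\frac18,\frac13]$, so $\mathrm{OPT}-\beta/D\ge1/(16D)$.

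**Case of Theorem 7(3).** Here $\Omega_i$ has probability $\asymp\delta^{\nu/2+1}$, and on it $\mathrm{OPT}-\beta/D\ge\delta/(16D)$. On all these events $w_D\ge\frac34$, so $w_D$ is the largest weight. A trial of row $j$ with value at least $\beta/D$ has $\|c\|_1\le\frac12$, and hence margin at most $\ell_j(w)$. A mutually beneficial policy almost surely has no accepted trial of lower value. So, again, trials of row $j$ are refused when $\ell_j<0$.

In both cases,

$$\mathbb E\big[(\mathrm{OPT}-\beta/D)\mathbf 1_{\Omega_i}\big]\gtrsim\delta^2/N\qquad(i\ge1).$$

Fix the seed. If the null run tries at least $N/2$ rows, it loses $\beta/D$ per trial on $\Omega_0$, and the expected regret is $\gtrsim N$. Otherwise at least $N/2$ rows $i$ are never tried. On each corresponding $\Omega_i$ the actual run is the null run, and the expected regret is $\gtrsim T\delta^2$.

Both $N$ and $T\delta^2$ have order $T^{\nu/(\nu+4)}$. This proves the lower bound in Theorem 5, and Theorem 7(3). ∎

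## 7 Conclusion and Future Directions

We determined the minimax regret of capped payoff manipulation, its Bayesian regret for $D\ge4$, and the Bayesian regret of longEU for $D\ge3$. The polynomial rates come from actions that only a small fraction of the plausible followers can be paid to take.

These rates require many leader actions, so they need not appear in small games such as those tested in [1]. For fixed $\kappa$, $D\ge4$ and at most $n\ge4$ action pairs, our proofs give minimax regret of order

$$\log\log T+\min\{T,n\}^{(D-4)/(D-2)}.$$

For the upper bound, screening never repeats an all-in offer, so it uses at most $n$ rounds in Appendix A.4. For the lower bound, apply Section 6.2 to a horizon $T'\asymp\min\{T,n\}$ and keep only $2T'$ of the rows.

Our constants grow rapidly with $D$, and we have not analysed the running time of Algorithm 1. We have also not determined $\mathcal B(T)$ for $D\le3$, or the regret of longEU when it must predict best responses. Capped manipulation of a follower who refuses offers strategically remains open.

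## Appendix A: Mathematical Proofs

### A.1 Proof of Lemma 2

If $K$ is empty, Helly's theorem gives a suitable family of at most $k+1$ sets. Otherwise, rescale so that $r=2$ and put $K'=K+B$.

Choose the origin and axes so that the John ellipsoid $E$ of $K'$ is centred and axis-parallel, with semi-axes $e_1\ge\dots\ge e_k$. Since $kE$ contains a unit ball, $e_k\ge1/k$. Since $E$ lies in the given ellipsoid dilated by 2, the min–max principle gives $e_j\le2A_j$.

**A net of supporting halfspaces.** For each power of two $h\ge1/(2k)$, let

$$\Gamma_h=\Big\{(x,n):\ x\in K',\ |n|\le1,\ n\cdot x=\max_{y\in K'}n\cdot y=h\Big\}.$$

On $\Gamma_h$ we have $|x_j|\le ke_j$ and $|n_j|\le\min\{1,h/e_j\}$. Put

$$b_j=\sqrt{\min\{e_j,h\}},\qquad \tilde x_j=x_jb_j/e_j,\qquad \tilde n_j=n_je_j/b_j,\qquad z=\tilde x+\tilde n.$$

Then $|z_j|\le(k+1)b_j$. For two elements of $\Gamma_h$ and $t,t'>0$,

$$|tz-t'z'|^2=|t\tilde x-t'\tilde x'|^2+|t\tilde n-t'\tilde n'|^2+2(tx-t'x')\cdot(tn-t'n').\tag{5}$$

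Since $n\cdot x'\le h$ and $n'\cdot x\le h$, the last term is at least $2h(t-t')^2$.

Let $\Gamma'_h$ be a maximal subset of $\Gamma_h$ whose points $z$ are $\rho$-separated, where $\rho=1/(4\sqrt k)$. Let $t$ range over $\{1,1+h^{-1/2},1+2h^{-1/2},\dots\}\cap[1,2]$, which has at least $\sqrt h$ elements. By (5), all the resulting points $tz$ are $\rho$-separated. They lie in a box with half-sides $2(k+1)b_j\gtrsim1$. Comparing volumes gives

$$|\Gamma'_h|\lesssim h^{-1/2}\,b_1b_2\,(e_3\cdots e_k)^{1/2}.$$

The factor $h^{-1/2}b_1b_2$ equals $\sqrt h$ for $h\le e_2$, $\sqrt{e_2}$ for $e_2\le h\le e_1$, and $\sqrt{e_1e_2/h}$ for $h\ge e_1$. Its sum over $h$ is therefore $\lesssim\sqrt{e_2}\,(1+\log(e_1/e_2))\lesssim(e_1e_2)^{1/4}$. So $\sum_h|\Gamma'_h|$ satisfies the bound in the lemma.

**The net approximates $K'$.** Let $y$ be at distance $\tau>1$ from $K'$, with nearest point $x$, and write $y=x+\tau v$. Then $v\cdot x\ge e_k\ge1/k$. Choose $\beta\in(\frac12,1]$ so that $h=\beta\,v\cdot x$ is a power of two, and put $n=\beta v$. Then $(x,n)\in\Gamma_h$, so some $(x',n')\in\Gamma'_h$ has $|z-z'|\le\rho$.

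Applying (5) with $t=t'=1$ gives

$$|n-n'|\le\sqrt k\,|\tilde n-\tilde n'|\le\tfrac14,\qquad h-n'\cdot x\le(x-x')\cdot(n-n')\le\rho^2/2.$$

Hence $n'\cdot y\ge h-\rho^2/2+\tau/4>h$. The halfspaces $\{y:n'\cdot y\le h\}$ of the net therefore have their intersection inside $K'+B=K+2B$.

**Passing to $\mathcal H$.** For each element of the net, the compact convex set $P\cap\{y:n'\cdot y\ge h\}$ misses $K$, because $\max_{y\in K}n'\cdot y=h-|n'|<h$. By Helly's theorem, it already misses the intersection of at most $k+1$ members of $\mathcal H$. Let $\mathcal H'$ consist of all these members. ∎

### A.2 Proof of Lemma 3

We may assume that $P$ has positive volume. After an affine change of coordinates, $E(P)=B$ and $B\subseteq P\subseteq kB$. The set in question then lies in $(M'+\theta B)\setminus M'$, where $M'=M\cap(k+1)B$. By Steiner's formula and the monotonicity of intrinsic volumes, its volume is $\lesssim\theta$. ∎

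### A.3 Properties of Algorithm 1

Throughout this section, $k\ge3$ and $w^F\in\mathcal W_\kappa$. Put $\omega=1-(2D)^{-k}$.

**Claim A.** *Between the starts of two consecutive screenings of $\sigma$, the volume of $P_\sigma$ is multiplied by at most $\omega$. Hence $\sigma$ is screened $\lesssim\log(2/\delta)$ times.*

*Proof.* Let $P$ and $o$ be the body and centroid at the first of the two screenings. We find a $\Lambda$-Lipschitz affine function $\psi$ such that $\psi(o)\le0$, $\psi\ge0$ on the later feasible region, and $W:=\max_P\psi-\min_P\psi\ge\delta/4$.

Suppose the screening fails. Then $\ell_a(w)>\delta/4$ for some $a\in S$ and some $w$ in the updated $V_\sigma$. Take $\psi=\ell_a$ if the all-in offer of $a$ was accepted. Take $\psi=\ell_a-\ell_{a,f'}$ if it was refused with response $f'$. In both cases $\psi(o)\le0$, and the update rule gives $\psi\ge\max\{0,\ell_a\}$ on the new $V$. In particular $\psi(w)>\delta/4$.

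Suppose the screening succeeds. Then $\sigma$ was later reopened because the all-in offer of some candidate's pair $a$ was refused, say with response $f'$. Take $\psi=-\ell_{a,f'}$. Since $a$ was not banned, $\phi_a(o)\ge0$, so $\psi(o)\le0$. By (1), $\psi\le-\delta$ at the candidate's weight, which lies in $P$. At the next screening, $V_\sigma$ is a nonempty subset of $P$ on which $\psi\ge0$. Hence $W\ge\delta$.

The centroid satisfies Minkowski's inclusion $o-P\subseteq k(P-o)$, so $\min_P\psi\le\psi(o)-W/D\le-W/D$. Shrink $P$ by the factor $1/(2D)$ towards a minimiser of $\psi$. On the shrunken copy,

$$\psi\le-\frac{W}{2D}\le-\frac{\delta}{8D}<-\Lambda r.$$

The later $P_\sigma$ lies in $P\cap\{\psi\ge-\Lambda r\}$, so it misses this copy. This gives the factor $\omega$. Finally, $r^k\lesssim\mathrm{vol}(P_\sigma)\lesssim s$ at every screening, which bounds their number. ∎

**Claim B.** *Number the screenings of $\sigma$ by $j=0,1,\dots$. Screening $j$ takes*

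$$\lesssim\omega^{j/4}\,\varepsilon^{-1/2}\,\delta^{-(k-2)/2}$$

*rounds. If its tolerance is $\theta>0$, it also takes $\lesssim\varepsilon^{-1/2}\theta^{-(k-2)/2}$ rounds.*

*Proof.* Apply Lemma 2 to $V_\sigma$ and the sets $\{\ell_a\le\delta/4\}$, $a\in\mathcal N$. Use a translate of $kE(P_\sigma)$ as the enclosing ellipsoid. Its semi-axes satisfy $r\le A_k\lesssim s$, $A_1\lesssim1$ and $\prod_iA_i\lesssim\mathrm{vol}(P_\sigma)\lesssim\omega^js$. Since $k\ge3$,

$$(A_1A_2)^{1/4}(A_3\cdots A_k)^{1/2}\lesssim\Big(A_k\prod_iA_i\Big)^{1/4}\lesssim\omega^{j/4}s^{1/2}.$$

As $r\asymp\delta=\varepsilon s$, the first bound follows.

For the second bound, let $e_i$ be the semi-axes of $E(V_\sigma)$. The ellipsoid with the same axes and semi-axes $\max\{r,\theta e_i\}$ lies in $rB+\theta E(V_\sigma)$. Change coordinates so that it becomes the unit ball. Then $V_\sigma$ lies in an ellipsoid with $A_1=\dots=A_{k-1}=k/\theta$ and $1\le A_k\lesssim s/r\asymp1/\varepsilon$. Apply Lemma 2 with radius 1. ∎

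If $\mathrm{OPT}<1/T$, the total regret is at most 1. Otherwise, fix an optimal offer $m^*$ with pair $a^*$, and a label $\sigma^*$ for which $(m^*,w^F,\sigma^*)$ is initially a candidate. Call the run *sound* if $a^*$ is never banned for $\sigma^*$. In a sound run, every chosen candidate satisfies

$$\mathrm{OPT}\le u(m)\le2\varepsilon.$$

**Claim C.** *If a screening bans $a^*$ for $\sigma^*$, then $w^F$ lies in the following set, which is determined at the start of that screening:*

$$Z=\Big(V_{\sigma^*}\cap\big(K(\mathcal N)+rB+\theta E(V_{\sigma^*})\big)\Big)\setminus\big(K(\mathcal N)+rB\big).$$

*In particular, a run with zero tolerance is sound.*

*Proof.* The screening succeeded, so $w^F\in K(S)\subseteq K(\mathcal N)+rB+\theta E(V_{\sigma^*})$. By (1), $\ell_{a^*}(w^F)\ge\phi_{a^*}(w^F)\ge\delta$. On $K(\mathcal N)+rB$, however, $\ell_{a^*}\le\delta/4+\Lambda r<\delta$. ∎

**Claim D.** *Rule (2) is well defined. In a sound run, the rounds outside screenings have total regret $\lesssim\log\log T+\log^2(1/\kappa)$.*

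*Proof.* Fix a candidate $(m,w,\sigma)$, an index $i$ and $\lambda\ge\tau_i$. Let $\mu_i$ be uniform on $V+r_iB$. Put $\phi=\phi_{m^\lambda}$ and $M=\kappa\varepsilon\tau_i$. Lemma 1 gives $\phi(w)\ge M$.

For $0<\rho\le M/2$, put $t=2\rho/M$. The map $x\mapsto(1-t)x+tw$ sends $V+r_iB$ into itself. By concavity, it sends $\{\phi\ge-\rho\}$ into $\{\phi>\rho\}$. Hence

$$\mu_i(|\phi|\le\rho)\le1-(1-t)^k\le2k\rho/M.$$

Letting $\rho\to0$ shows that $\{\phi=0\}$ is null. So $F_i$ is continuous on $[\tau_i,1]$, and the maximum in (2) exists. Taking $\rho=\Lambda r_i$ gives $\mu_i(|\phi|\le\Lambda r_i)\le q_i/2$.

After an acceptance, the new $V+r_iB$ lies in $\{\phi\ge-\Lambda r_i\}$. After a refusal, it lies in $\{\phi\le\Lambda r_i\}$. For fixed $\varepsilon$ and $i$, this set only shrinks and always contains a ball of radius $r_i$. Its log-volume can therefore fall in total by

$$G_i\lesssim2^i+\log\frac1{\kappa\varepsilon}.$$

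There are four kinds of round.

*Accepted with $\lambda=\tau_I$.* The regret is at most $\lambda u(m)\le1/T$, so these rounds cost at most 1 in total.

*Accepted with $\lambda\in[\tau_i,\tau_{i-1}]$ and $F_i(\lambda)\ge q_i$.* The volume of $V+r_iB$ is multiplied by at most $1-q_i/2$. For fixed $\varepsilon$ and $i$, there are at most $2G_i/q_i$ such rounds, each with regret at most $2\varepsilon\tau_{i-1}$. They cost $\lesssim\varepsilon G_i\sqrt{\tau_{i-1}}\lesssim\varepsilon G_i2^{-i}$.

*Refused with $\lambda<1$.* Choose $i$ with $\lambda\in[\tau_i,\tau_{i-1})$. Maximality of $\lambda$ and continuity give $F_i(\lambda)\le q_i$. The volume is multiplied by at most $3q_i/2$, and $\log(2/(3q_i))\gtrsim2^i$. So there are $\lesssim G_i2^{-i}$ such rounds, each with regret at most $2\varepsilon$.

*Refused with $\lambda=1$.* Each such round reopens its label after a screening. By Claim A, these rounds cost $\lesssim\sum_\sigma\varepsilon\log(2/(\varepsilon s))\lesssim\log^2(1/\kappa)$.

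The second and third kinds together cost

$$\lesssim\sum_\varepsilon\sum_{i\le I}\varepsilon G_i2^{-i}\lesssim I+\log(1/\kappa),$$

and $I\lesssim\log\log T$. ∎

### A.4 Proof of the Upper Bounds in Theorem 4

Let $D\ge4$ and use zero tolerance. We may assume $\mathrm{OPT}\ge1/T$. The run is sound by Claim C, so only labels with $\varepsilon\ge\mathrm{OPT}/2$ are screened. By Claim B, the number of screening rounds is

$$\lesssim\sum_{\sigma:\ \varepsilon\ge\mathrm{OPT}/2}\varepsilon^{-(k-1)/2}s^{-(k-2)/2}\lesssim Y:=\mathrm{OPT}^{-(k-1)/2}\kappa^{-(k-2)/2}.$$

Each of them costs at most $\mathrm{OPT}$. Since $2/(k-1)\le1$, their total cost is

$$\lesssim\mathrm{OPT}\cdot\min\{T,Y\}\le\mathrm{OPT}\cdot T^{1-\frac2{k-1}}Y^{\frac2{k-1}}=T^{\frac{D-4}{D-2}}\kappa^{-\frac{D-3}{D-2}}.$$

Add the bound of Claim D, and use $\log^2(1/\kappa)\lesssim\kappa^{-1/2}$ and $\mathrm{CR}(T)\le T$.

For $D\in\{2,3\}$, split $4-D$ objectives into two identical copies each, and divide both players' weights equally between the copies. Run the four-objective policy with parameter $\kappa/2$. Implement each of its offers by paying the average of the two copies' payments. This preserves the cap, values, responses and $\mathrm{OPT}$, so the bound for $D=4$ applies. ∎

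### A.5 Proof of the Upper Bound in Theorem 5

We may assume $T\ge4D$. Take $\kappa=1/T$. The event $w^F\notin\mathcal W_\kappa$ has probability at most $D^2/T$, so it contributes at most $D^2$ to the regret. Condition on its complement. Then $w^F$ is uniform on $\mathcal W_\kappa$, and $\mathbb P(w^F_d\le2s)\lesssim s$.

**Tolerances.** Put $R=T^{(k-2)/(k+2)}$, which is the claimed rate. For a label, let

$$\theta_\varepsilon=\varepsilon^{1/k}\,T^{-2/(k+2)},\qquad x=\delta/\theta_\varepsilon.$$

If $x\ge1$, always use zero tolerance. If $x<1$, let $J$ be the least integer with $\omega^J\le x^{3k}$, so that $J\lesssim\log(2/x)$. Use the tolerance $\theta=\min\{1,\theta_\varepsilon x^{-1/2}\}$ for the first $J$ screenings, and zero afterwards. We will use the identities

$$\sqrt\varepsilon\,\theta_\varepsilon^{-(k-2)/2}=\varepsilon^{1/k}R,\qquad T\theta_\varepsilon^2=\varepsilon^{2/k}R.$$

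**Sound runs.** A screening round costs at most $2\varepsilon$. By Claim B, a label with $x\ge1$ costs

$$\lesssim\varepsilon^{1/k}R\,x^{-(k-2)/2}.$$

For a label with $x<1$, use the second bound of Claim B for the first $J$ screenings and the first bound for the rest. Its cost is

$$\lesssim\big(\sqrt\varepsilon+\varepsilon^{1/k}R\,x^{(k-2)/4}\big)\log(2/x).$$

For fixed $\varepsilon$ and $d$, the values of $x$ form a geometric progression of $\lesssim\log T$ terms, all at least $1/(4T^2)$. Summing over $x$ and then over $\varepsilon$ gives $\lesssim R+\log^2T$. Claim D adds $\lesssim\log^2T$.

**Unsound runs.** At the start of a screening, the posterior is uniform on $V$. By Lemma 3, the set $Z$ of Claim C has posterior probability $\lesssim\theta$ times that of $\{w_d\le2s\}$. Taking expectations, a given screening of $\sigma$ makes the run unsound with probability $\lesssim\theta s$.

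In that event $\sigma=\sigma^*$, so the total regret is at most $2\varepsilon T$. A label with $x<1$ therefore contributes

$$\lesssim J\,\theta s\,\varepsilon T\lesssim\varepsilon^{2/k}R\,x^{1/2}\log(2/x).$$

These contributions sum to $\lesssim R$. Since $\log^2T\lesssim R$, the expected regret is $\lesssim R$. ∎

### A.6 Proof of Lemma 6

Fix a history, with posterior $\mu$ uniform on $V$. Write $b=b_t$, $\eta=\eta_t$ and $\alpha=(k-1)/2>0$. Since best responses are known, $\phi_m$ coincides on $V$ with the linear form $\ell_m=\ell_{m,BR(l)}$.

For powers of two $g,s\le1$ and an objective $d$, define

$$P=V\cap\{w_d\le2s\},\qquad Y=\{w\in P:\ \min_jw_j\ge s,\ \mathrm{OPT}(w)\ge b+2g\},$$

$$K=\{w\in P:\ \ell_m(w)\le0\text{ for every offer }m\text{ with }u(m)\ge b+g\}.$$

By the definition of $\eta$, each constraint defining $K$ is violated on a set of $\mu$-measure at most $\eta/g$.

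**$Y$ is at distance $\gtrsim gs$ from $K$.** Let $w\in Y$, and let $m=(l,f,c)$ be optimal for $w$.

Under (C2), raise $m$ with $\lambda=g/u(m)$. By Lemma 1, the new offer has value at least $b+g$ and margin at least $gs$ at $w$. Its form is $\Lambda$-Lipschitz.

Under (C1), we may assume $w\cdot c\le1$, because follower utilities lie in $[0,1]$. Then every $c_j\le1/s$. Adding $g$ to every coordinate of $c$ gives an offer with value at least $b+g$ and margin at least $g$ at $w$. Its form has Lipschitz constant $\lesssim1/s$.

In both cases the new form is nonpositive on $K$, which gives the distance bound.

**Two estimates of $\mu(Y)$.** The set $P$ lies in an ellipsoid with $k-1$ semi-axes of order 1 and one of order $s$. Apply Lemma 2 with a radius $r\asymp gs$ that is smaller than the distance above. Every point of $Y$ then violates one of $\lesssim s^{1/4}(gs)^{-\alpha}$ selected constraints. Hence

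$$\mu(Y)\lesssim s^{1/4}(gs)^{-\alpha}\,\eta/g.\tag{6}$$

Next, let $0<\theta\le1$. If $\mu(P)>0$, apply Lemma 2 with radius $\theta$ in coordinates where $E(P)$ is the unit ball. Every point of $P\setminus K$ either violates one of $\lesssim\theta^{-\alpha}$ selected constraints or lies in $K+\theta E(P)$. Lemma 3 then gives

$$\mu(Y)\lesssim\theta^{-\alpha}\eta/g+\theta\,\mu(P).\tag{7}$$

This also holds when $\mu(P)=0$.

**Summation.** Take expectations over the history, and put $\bar\eta=\mathbb E\eta$ and $x=gs$. If $\bar\eta=0$, then (6) gives $\Phi_t=0$, so assume $\bar\eta>0$. We have $\mathbb E\mu(P)=\mathbb P(w^F_d\le2s)\lesssim s$.

If $x\ge\bar\eta$, use (7) with $\theta=(\bar\eta/x)^{1/(1+\alpha)}$. Otherwise use $\mu(Y)\le\mu(P)$. Combining either bound with (6),

$$g\,\mathbb E\mu(Y)\lesssim\min\Big\{s^{1/4}x^{-\alpha}\bar\eta,\ \ \bar\eta^{\frac1{1+\alpha}}x^{\frac\alpha{1+\alpha}}\Big\}.$$

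Fix $s$ and $d$, and let $x$ run through the powers of two. The first term decreases geometrically in $x$ and the second increases geometrically. The sum of their minimum is thus at most a constant times their value at the crossing point, which is $(s^{1/4}\bar\eta^2)^{1/(2+\alpha)}$.

Almost every $w\in V$ with $\mathrm{OPT}(w)>b$ lies in a set $Y$ for which $\mathrm{OPT}(w)-b<4g$. Therefore

$$\Phi_t\le4\sum_{g,s,d}g\,\mathbb E\mu(Y)\lesssim\sum_s(s^{1/4}\bar\eta^2)^{\frac1{2+\alpha}}\lesssim\bar\eta^{\frac2{2+\alpha}}=\bar\eta^{\frac4{D+2}}.\qquad∎$$

### A.7 Proof of Parts 1 and 2 of Theorem 7

Let $p_t,g_t,h_t$ refer to the offer chosen in round $t$, and put $\chi=(D+2)/4>1$. Lemma 6 gives $\mathbb E\eta_t\ge c_0\Phi_t^\chi$ for some $c_0>0$ that depends only on $D$. An acceptance raises $b_t$ by $g_t$, so

$$\Phi_t-\Phi_{t+1}=\mathbb E[p_tg_t]\ge0.\tag{8}$$

We use the following consequence of the convexity of $x\mapsto x^{1-\chi}$. If $0<\Phi_{t+1}\le\Phi_t-c\,\Phi_t^\chi$, then

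$$\Phi_{t+1}^{1-\chi}\ge\Phi_t^{1-\chi}+c(\chi-1).\tag{9}$$

**Part 2.** For longEU$^+$ we have $p_tg_t=\eta_t$. By (8) and (9), $\Phi_t\lesssim t^{-1/(\chi-1)}=t^{-4/(D-2)}$. Since $b_t$ is nondecreasing and at most $\mathrm{OPT}$, it converges to $\mathrm{OPT}$ almost surely.

**Part 1.** Compare the chosen offer with one that attains $\eta_t$. By (3),

$$(T-t+1)p_tg_t\ge(T-t+1)\eta_t-1.$$

For $t\le T/2$, this gives

$$\Phi_{t+1}\le\Phi_t-c_0\Phi_t^\chi+2/T.$$

While $\Phi_t\ge x_0:=(4/(c_0T))^{1/\chi}$, the decrease is at least $(c_0/2)\Phi_t^\chi$. By (9), $\Phi_{t_0}\le x_0$ for some $t_0\lesssim x_0^{1-\chi}\asymp T^{1-1/\chi}$. This $t_0$ is at most $T/2$ for large $T$, and the claim is trivial for bounded $T$.

Each round before $t_0$ has regret at most 1. In every later round the chosen score (3) is nonnegative, so $(1-p_t)h_t\le Tp_tg_t$. The expected regret of that round is therefore at most $\Phi_t+T\,\mathbb E[p_tg_t]$. Summing and using (8),

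$$\mathbb E\,\mathrm{CR}(T)\le t_0+2T\Phi_{t_0}\lesssim T^{1-1/\chi}=T^{\frac{D-2}{D+2}}.\qquad∎$$
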